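# Exponential Lower Bounds for Direct Multiclass Boosting with Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct multiclass boosting algorithms predict the label with the largest weighted sum of base classifier scores. We show that this form of final classifier can fail almost completely on problems that are easy for decision stumps, even when it may use trees of any depth.

We construct problems with $n$ binary attributes and polynomially many labels in which every two classes are separated by stumps with an inverse polynomial margin. Pairwise boosting classifies these problems perfectly after polynomially many rounds. However, every vote of trees with at most $2^{n^c}$ leaves in total has accuracy at most $n^{-c}$, where $c>0$ is an absolute constant. The same holds for any number of trees of depth $n^c$.

If the margin may be exponentially small, we determine the worst-case accuracy of such votes up to $o(1)$ for every fixed number of labels. It is no larger than the accuracy that stumps already guarantee. We also obtain an intersection of two halfspaces and a distribution on which every polynomial threshold function of degree $n^c$ has error at least $1/4-o(1)$. The proofs rest on a version of Minsky–Papert symmetrization that approximately preserves the error rate.

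**Keywords:** boosting, multiclass, tree ensembles, decision stumps, lower bounds

## 1. Introduction

A multiclass problem can be boosted pair by pair, with a second stage that selects the label winning all its comparisons (Fürnkranz, 2002). It can also be boosted directly, with a final classifier

$$H(x)=\arg\max_{y\in Y}f(x,y),\qquad f(x,y)=\sum_{t=1}^T\alpha_th_t(x,y). \tag{1}$$

AdaBoost.M1 and AdaBoost.M2 (Freund and Schapire, 1997) have this form, as do gradient boosted trees and random forests. Eibl and Pfeiffer (2005) sought direct algorithms whose base classifier only has to beat an uninformative rule that predicts the class proportions. Their algorithms GrPloss and BoostMA reduce two weak error measures exponentially fast, but in their experiments with stumps the training error often stays large. Mukherjee and Schapire (2013) characterized when a vote over a given set of base classifiers can have zero training error. Brukhim et al. (2023) obtained strong classifiers with a recursive combination rule and a base learner that accepts lists of candidate labels.

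In practice, the remedy for a poor vote of stumps is to keep (1) and grow larger trees. Experiments suggest that multiclass schemes perform alike once the underlying classifiers are strong (Rifkin and Klautau, 2004). The closest theoretical result is due to Daniely et al. (2012). They showed that pairwise halfspaces are strictly more expressive than an argmax of affine scores when the number of labels exceeds a constant. On binary attributes, affine scores are votes of stumps, so their result leaves open whether larger trees close the gap.

We prove that they do not, unless the ensemble is exponentially large. The bounds hold for all choices of trees, leaf scores and weights, and therefore for every training procedure.

Section 3 treats the setting of boosting proper. Under every weighting of the examples some stump beats the uninformative rule, with a polynomial bound on its advantage. Still, with polynomially many labels, the accuracy of every vote with $2^{n^c}$ leaves tends to zero (Theorem 4).

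Section 4 allows exponentially small margins. There we find the worst-case accuracy of such votes for any way of determining the label from a fixed number of halfspaces (Theorem 5). For $k$ pairwise separated classes it is at most $(1+\log_2k)/k+o(1)$ (Theorem 6).

Lower bounds for polynomial classifiers go back to Minsky and Papert (1969). Sherstov (2013a,b) proved that an intersection of two halfspaces can require degree $\Omega(n)$. These bounds concern classifiers that make no error at all. They use averaging over symmetric inputs, and a few misclassified inputs with large scores can spoil an average. In Section 2 we show that averaging over a small random set of attributes rarely changes a prediction. For this we build on the recent solution of the Gotsman–Linial problem (OpenAI, 2026). The related estimates of Kane (2014) and Kabanets et al. (2017) are informative only for degrees up to about $\sqrt{\log n}$, whereas we need degree $n^c$.

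We use the following notation. The instance space is $X=\{0,1\}^n$ and the label set is $Y=\{1,\dots,k\}$. A *problem* is a distribution on $X\times Y$, and class $y$ consists of the instances that occur with label $y$. The accuracy of $H$ is $\Pr(H(x)=y)$. Ties in (1) go to the smallest label. A decision tree tests one attribute at each inner node and has an arbitrary vector of $k$ real scores at each leaf.

For an integer $d\ge1$, a vote has *order $d$* if

$$f(x,y)=P_y(x)+\sum_{l=1}^{2^d}\beta_{l,y}C_l(x),$$

where the $P_y$ are real polynomials of degree at most $d$ and the $C_l$ are conjunctions of literals of any length. This covers any number of trees of depth $d$, together with trees of any depth that have at most $2^d$ leaves in total. We write $[m]=\{1,\dots,m\}$ and $\operatorname{sgn}0=0$. The letter $C$ without index denotes absolute constants.

## 2. Symmetrization That Preserves the Error Rate

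The aim of this section is to encode a vector of integers by binary attributes with two properties. Stumps can recover the integers, and every vote of order $d$ behaves like a vote of low-degree polynomials in them. Section 2.1 shows that flipping one bit rarely changes a polynomial by a noticeable factor. Section 2.2 derives the encoding from this.

### 2.1 Relative Changes of Polynomials

In this subsection $x$ is uniform on $\{\pm1\}^n$, and $x^i$ is $x$ with coordinate $i$ flipped. For Euclidean vectors $v,w$ put

$$\rho(v,w):=\frac{\|v-w\|^2}{\|v\|^2+\|w\|^2},\qquad\rho(0,0):=0.$$

**Lemma 1** *Let $F$ be a vector of polynomials of degree at most $d$ on $\{\pm1\}^n$, where $d\ge1$. Then*

$$\frac1n\sum_{i=1}^nE\,\rho\big(F(x),F(x^i)\big)\le32\,d\,n^{-1/8}.$$

**Proof.** The weighted degree operators in step (i) and the sensitivity bound in step (ii) are from OpenAI (2026). We include the arguments for completeness. Steps (iii) to (v) pass from signs to ratios. Since $\rho\le2$, we may assume $n\ge2$. Until step (v), $P$ is a scalar polynomial of degree at most $d$ without zeros on the cube.

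(i) Weighted degree operators:
For a matrix $A$ indexed by the cube, let $\tau(A)=2^{-n}\operatorname{tr}A$ and $\|A\|_2^2=\tau(A^\top A)$. For a function $a$ without zeros, let $V_j(a)=\{aQ:\deg Q\le j\}$. Let $\Pi_j(a)$ be the orthogonal projection onto $V_j(a)\cap V_{j-1}(a)^\perp$. It has rank $\binom nj$. Define

$$L_a:=\sum_{j=0}^n(j-n/2)\,\Pi_j(a).$$

Then $\tau(L_a)=0$ and $\|L_a\|_2^2=n/4$. We claim that

$$\|L_a-L_{Pa}\|_2^2\le3d\sqrt n. \tag{2}$$

For $d\ge\sqrt n$ this follows from the triangle inequality, so let $d<\sqrt n$. Give the pair $(R,S)=(j-n/2,\,j'-n/2)$ the probability $\tau(\Pi_j(a)\Pi_{j'}(Pa))$. Both $R$ and $S$ are centered binomial variables, and the left side of (2) equals $E(S-R)^2$. The inclusion $V_j(Pa)\subseteq V_{j+d}(a)$ gives $R\le S+d$. For real $v\le w$ we have $(w-v)^2\le2(w|w|-v|v|)$. Because $R$ and $S$ have the same law,

$$E(S-R)^2+d^2=E(S+d-R)^2\le2E\big[(S+d)|S+d|-S|S|\big]\le4dE|S|+2d^2.$$

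Now $E|S|\le\sqrt n/2$ yields (2).

(ii) Sensitivity of the sign:
We show that

$$\operatorname{as}(P):=\sum_i\Pr\big(P(x)P(x^i)<0\big)\le8d\sqrt n. \tag{3}$$

Take $a=|P|^{-1/2}$, $L=L_a$, $\chi=\prod_ix_i$ and $g=\chi\operatorname{sgn}P$. The function $\chi$ is orthogonal to all polynomials of degree below $n$. Comparing dimensions gives $V_j(a)^\perp=V_{n-j-1}(\chi/a)$, so $L_{\chi/a}=-L$. Since $Pa=g\chi/a$, we get

$$L_{Pa}(x,x')=-g(x)g(x')L(x,x').$$

Let $w_j$ be $2^{-n}$ times the sum of $L(x,x')^2$ over ordered pairs at Hamming distance $j$. Let $w_*$ be the part of $w_1$ from pairs on which $P$ changes sign. On these pairs and on the diagonal, $g(x)g(x')=1$. Hence (2) gives $4(w_0+w_*)\le3d\sqrt n$.

Multiplication by $x_i$ is a symmetric operator $Z$ of norm one that maps $V_j(a)$ into $V_{j+1}(a)$. Thus $Z=Z^-+Z^0+Z^+$, where the three parts lower the index $j$ by one, keep it and raise it by one. It follows that $LZ-ZL=Z^+-Z^-$. The unitary $W=\exp(\mathrm i\pi L/2)$ satisfies

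$$WZW^*-W^*ZW=2\mathrm i\,(Z^+-Z^-),$$

so $LZ-ZL$ has operator norm at most one. Its entries are $L(x,x')(x_i'-x_i)$. Therefore $|L(x,x^i)|\le1/2$, and summing $\|LZ-ZL\|_2^2\le1$ over $i$ gives $\sum_jjw_j\le n/4$.

Since $\sum_jw_j=n/4$, we obtain $\sum_{j\ge2}w_j\le w_0$. All the numbers $1/4-L(x,x^i)^2$ are nonnegative, so

$$\operatorname{as}(P)/4-w_*\le n/4-w_1\le2w_0.$$

Thus $\operatorname{as}(P)\le8(w_0+w_*)$, which proves (3).

(iii) An inequality for ratios:
Put

$$\varepsilon_i:=E\,\rho\big(P(x),P(x^i)\big),\qquad c_i(x):=\frac{P(x)^2-P(x^i)^2}{P(x)^2+P(x^i)^2}.$$

Let $K_i$ be the orthogonal projection onto the space of functions $PQ$ with $Q$ independent of $x_i$. We compute traces in two orthonormal bases of this space.

First orthonormalize in order of increasing degree of $Q$. At degree $j$ this gives $\binom{n-1}j$ vectors in $V_j(P)$, and the quadratic form of $L_P$ is at most $j-n/2$ on each of them. Hence $\tau(L_PK_i)\le-1/4$.

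Next use the normalized restrictions of $P$ to the edges $\{x,x^i\}$. For the weight $a=1$, the operator $L_1$ is $-1/2$ times the sum of the $n$ coordinate flips. Hence

$$\tau(L_1K_i)=-\frac14E\,\frac{2P(x)P(x^i)}{P(x)^2+P(x^i)^2}=-\frac{1-\varepsilon_i}4.$$

The reflection $U_i=2K_i-I$ therefore satisfies $\tau((L_1-L_P)U_i)\ge\varepsilon_i/2$. Its diagonal is $c_i$, and its other nonzero entries lie on edges in direction $i$. So $\tau(U_i^2)=1$, and $\tau(U_iU_j)=E\,c_ic_j$ for $i\ne j$. We sum over $i$ and apply the Cauchy–Schwarz inequality and (2):

$$\frac12\sum_i\varepsilon_i\le\big(3d\sqrt n\big)^{1/2}\Big(n+\sum_{i\ne j}E\,c_ic_j\Big)^{1/2}. \tag{4}$$

(iv) Restriction to a subcube:
For all but finitely many $\lambda\in[-1,1]$, the sign of $c_i-\lambda$ is the sign of a polynomial of degree at most $2d$ without zeros. Integrating (3) over $\lambda$ gives

$$\sum_jE|c_i(x)-c_i(x^j)|\le32d\sqrt n.$$

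Since $c_j(x^j)=-c_j(x)$, we have $E\,c_ic_j=\frac12E[(c_i(x)-c_i(x^j))c_j(x)]$. The average of $E\,c_ic_j$ over $i\ne j$ is thus at most $16d\sqrt n/(n-1)\le32d/\sqrt n$.

Choose $l=\lceil\sqrt n\rceil$ coordinates at random, fix the others at random, and apply (4) on the resulting $l$-dimensional cube. With $\bar\varepsilon=\frac1n\sum_i\varepsilon_i$, Jensen's inequality gives

$$\frac l2\,\bar\varepsilon\le\big(3d\sqrt l\big)^{1/2}(l+32dl)^{1/2}\le10\,d\,l^{3/4}.$$

Hence $\bar\varepsilon\le20\,d\,n^{-1/8}$.

(v) Zeros and vectors:
The last bound extends to polynomials with zeros, by adding a constant that tends to zero. For a standard Gaussian vector $\xi$, the Cauchy–Schwarz inequality gives

$$E\,\rho\big(\langle\xi,v\rangle,\langle\xi,w\rangle\big)\ge\frac{(E|\langle\xi,v-w\rangle|)^2}{\|v\|^2+\|w\|^2}=\frac2\pi\rho(v,w).$$

The lemma follows from the scalar bound for $\langle\xi,F\rangle$ and $10\pi<32$. ■

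### 2.2 Encoding of Integers

The encoding is given in Figure 1. Each integer is written in unary and shuffled into a long balanced string.

> **Input:** $z\in\{0,\dots,m\}^p$ and a padding length $\nu$.
>
> **For** $b=1,\dots,p$:
> - Form the string $1^\nu0^\nu1^{z_b}0^{m-z_b}$. Its last $m$ indices are called *free*.
> - Place its bits in the $2\nu+m$ positions of block $b$ by an independent uniform bijection $\pi_b$.
>
> **Output:** the concatenation $x(z)\in\{0,1\}^n$ of the blocks, where $n=p(2\nu+m)$.

Figure 1: Encoding of an integer vector

The number $z_b$ is the sum of block $b$ minus $\nu$. Every affine function of $z$ is therefore an affine function of $x(z)$, that is, a weighted sum of stumps.

**Theorem 2** *Let $p,m,d\ge1$, $k\ge2$ and $0<\varepsilon<1$. Put*

$$\bar d=3\big(d+\lceil\log_2(2/\varepsilon)\rceil\big),\qquad\nu=\big\lceil(640\,k^2p^4m^6\bar d/\varepsilon)^8\big\rceil.$$

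*For every vote $H$ of order $d$ there is a random vote $G$ on $\mathbb R^p$, determined by $\pi_1,\dots,\pi_p$, whose scores are polynomials of degree at most $\bar d$ and which satisfies*

$$\Pr\big(H(x(z))\ne G(z)\big)\le\varepsilon\qquad\text{for all }z\in\{0,\dots,m\}^p.$$

**Proof.** We remove the long conjunctions, average the remaining scores, and show that the averaging rarely changes a comparison.

(i) Removal of long conjunctions:
Reveal $\bar d$ attributes of $x(z)$ one at a time. Each takes a prescribed value with conditional probability at most $(\nu+m)/(2\nu+m-\bar d)\le3/4$. Deleting all conjunctions on more than $\bar d$ attributes thus changes the scores with probability at most $2^d(3/4)^{\bar d}\le\varepsilon/2$. The remaining scores have degree at most $\bar d$.

(ii) Definition of $G$:
Fix the positions of all indices that are not free. Then $x(z)$ is uniform on the set $\Omega(z)$ of strings that have the prescribed padding and $z_b$ ones in the free positions of each block $b$. The mean of a product of $l$ distinct free bits of block $b$ is $\binom{z_b}l/\binom ml$. The mean over $\Omega(z)$ of a polynomial of degree at most $\bar d$ is therefore a polynomial of degree at most $\bar d$ in $z$, as in Minsky and Papert (1969). We take these means as the scores of $G$.

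It suffices to prove, for fixed $z$ and every $P$ of degree at most $\bar d$, that

$$\Pr\big(\operatorname{sgn}P\text{ is not constant on }\Omega(z)\big)\le320\,p^4m^6\bar d\,\nu^{-1/8}. \tag{5}$$

Indeed, a polynomial of constant sign has the sign of its mean. Applying (5) to the fewer than $k^2$ differences of scores then adds at most $\varepsilon/2$ to the failure probability.

(iii) Effect of one swap:
Write $x=x(z)$. A *swap* $e$ is a pair of free indices of one block, one holding a 1 and the other a 0. There are at most $pm^2$ swaps. Let $T_e$ exchange the bits at the two corresponding positions, and put $\Delta_eP=P\circ T_e-P$. A *matching* $M$ is a set of disjoint swaps. The operators $\Delta_e$ for $e\in M$ commute, and we call their product $\Delta_M$.

With $\theta=pm$, define the vector of polynomials

$$F_e:=\big(\theta^{|M|}\Delta_MP\big)_M,$$

where $M$ runs over the matchings that avoid both indices of $e$, including the empty one.

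Condition on the bijections of the other blocks and on the positions of all free indices outside $e$. This fixes $F_e$. The remaining $2\nu+2$ indices hold equally many ones and zeros. Group them into $\nu+1$ pairs of a one and a zero, with $e$ as one of the pairs. Condition also on the unordered collection of unordered pairs of positions that they occupy.

The $\nu+1$ orientations of these pairs are now uniform, and every bit is an affine function of them. The pair occupied by $e$ is uniform and independent of the orientations, and $T_e$ flips its orientation. Lemma 1 gives

$$E\,\rho\big(F_e(x),F_e(T_ex)\big)\le32\,\bar d\,\nu^{-1/8}.$$

Let $\eta^2=1/(2pm^2\theta^2)$. If $\|w-v\|>\eta\|v\|$, then $\rho(v,w)\ge\eta^2/5$. By Markov's inequality and a union bound, the event

$$\|F_e(T_ex)-F_e(x)\|\le\eta\|F_e(x)\|\quad\text{for all swaps }e \tag{6}$$

fails with probability at most the right side of (5).

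(iv) Effect of many swaps:
Assume (6), and put $A=\sum_M\theta^{2|M|}(\Delta_MP(x))^2$, summed over all matchings. Every nonempty matching contains a swap, and $\|F_e(x)\|^2\le A$. Therefore

$$A-P(x)^2\le\theta^2\sum_e\|F_e(T_ex)-F_e(x)\|^2\le\theta^2pm^2\eta^2A=A/2.$$

So $A\le2P(x)^2$, and $|\Delta_MP(x)|\le\theta^{-|M|}|P(x)|$ for every $M$.

Every $x'\in\Omega(z)$ arises from $x$ by a matching $M$ of at most $pm/2$ swaps, and $P(x')=\sum_{M'\subseteq M}\Delta_{M'}P(x)$. Hence

$$|P(x')-P(x)|\le\big((1+1/\theta)^{pm/2}-1\big)|P(x)|\le0.65\,|P(x)|.$$

The sign of $P$ is thus constant on $\Omega(z)$, also when $P(x)=0$. This proves (5). ■

## 3. Lower Bound with a Polynomial Margin

We first identify the problems on which stumps always beat the uninformative rule. Then we construct such a problem that defeats all votes of order $d$.

### 3.1 Stumps That Beat the Uninformative Rule

Let $D$ be a weighting of the examples of a problem, with class proportions $p_y$. As in Eibl and Pfeiffer (2005), a stump predicts the weighted class proportions of its leaf. Let $r(D)$ be the largest confidence-rated accuracy $E_Dh(x,y)$ of such a stump. The uninformative rule for the same weighting has accuracy $c(D)=\sum_yp_y^2$.

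**Definition**: A problem is *pairwise separated with margin* $\gamma>0$ if for all labels $a\ne b$ there is a function

$$g_{ab}(x)=w_0+\sum_{i=1}^nw_i(2x_i-1),\qquad\sum_{i=0}^n|w_i|\le1,$$

that is at least $\gamma$ on class $a$ and at most $-\gamma$ on class $b$.

**Lemma 3** *If a problem is pairwise separated with margin $\gamma$, then*

$$r(D)\ge c(D)+\delta\,(1-c(D))^2\quad\text{for all }D \tag{7}$$

*with $\delta=\gamma^2/(2k^2)$. Conversely, (7) with $0<\delta\le1$ implies pairwise separation with margin $\delta/4$.*

**Proof.** For an attribute with mean $\mu\in(0,1)$ and class means $\mu_y$, the accuracy of the stump exceeds $c(D)$ by

$$\frac{\sum_yp_y^2(\mu_y-\mu)^2}{\mu(1-\mu)}. \tag{8}$$

If $c(D)=1$, then (7) is trivial. Otherwise let $p_a\ge p_b$ be the two largest proportions. Then $p_b\ge(1-p_a)/k\ge(1-c(D))/(2k)$. The means of $g_{ab}$ on the two classes differ by at least $2\gamma$, so some attribute has $|\mu_a-\mu_b|\ge\gamma$. For this attribute (8) is at least $2p_b^2\gamma^2$, which gives (7).

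Conversely, put weight $1/2$ on each of two nonempty classes, distributed arbitrarily within them. Then $\mu(1-\mu)\ge|\mu_a-\mu_b|/4$, so (8) is at most $|\mu_a-\mu_b|/2$. By (7), some attribute has $|\mu_a-\mu_b|\ge\delta/2$.

In the coordinates $2x_i-1$, the convex hulls of the two classes therefore have distance at least $\delta$ in the maximum norm. A linear form of $\ell_1$-norm one separates them with a gap of $\delta$. Centering this form and dividing by two gives $g_{ab}$. ■

On such a problem, two-class AdaBoost with stumps separates any two classes in $O(n/\gamma^2)$ rounds, because there are at most $2^n$ distinct instances (Freund and Schapire, 1997). The true label then wins all its comparisons. So pairwise boosting has accuracy one with $O(k^2n/\gamma^2)$ stumps.

### 3.2 Construction of the Problem

The labels will be lines in a grid. Two lines meet in at most one point, so a pairwise classifier can store the correct decision for that point. A single score function per line cannot store the decisions for all its points. We use the point and line configuration of Elekes (2002). Random labels were used to bound approximation errors by Daniely et al. (2012).

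(i) Points and labels:
Let $d$ be large and put $J=d^2$. The points are $(u,v)\in[J^3]\times[J^4]$. The labels are the pairs $y=(y_1,y_2)$ of integers with $y_1\in[J]$ and $-J^4\le y_2<J^4$. Label $y$ stands for the line on which

$$\ell_y(u,v):=v-y_1u-y_2$$

vanishes. There are $J^7$ points and $k=2J^5$ labels. Every point lies on exactly $J$ lines, one for each slope. We call these its *candidates*. In step (iii) we assign to every point one of its candidates.

Put $z=(u,v,u^2,uv,v^2)$ and use Theorem 2 with $p=5$, $m=J^8$ and $\varepsilon=1/J$. Then $\bar d\le4d$ and $k\le n\le d^C$. The problem draws a uniform point and returns $x(z)$ with the assigned label.

(ii) Pairwise margin:
For labels $y\ne y'$ consider

$$\ell_{y'}^2-\ell_y^2\pm\tfrac12.$$

We take the plus sign if the two lines meet in a grid point with label $y$, and the minus sign otherwise. On class $y$ we have $\ell_y=0$, and $\ell_{y'}^2\ge1$ except at the common point. The same holds with the labels exchanged. So the function is at least $1/2$ on class $y$ and at most $-1/2$ on class $y'$.

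This function is affine in $z$, and hence in $x(z)$, with coefficients bounded by a polynomial in $d$. After normalization the margin is at least $d^{-C}$, for every assignment.

(iii) Choice of the assignment:
Let $G$ have polynomial scores of degree at most $4d$ in $z$. Let $G'$ predict at each point the candidate with the largest score. Then $G'$ is correct wherever $G$ is.

The classifier $G'$ uses the score of $y$ only on the line $y$. There the score is a polynomial of degree at most $8d$ in $u$. So $G'$ depends on at most $k(8d+1)\le18J^{11/2}$ real coefficients, through fewer than $J^9$ homogeneous linear inequalities. By Sauer's lemma, the number of different classifiers $G'$ on the grid is at most

$$\exp\big(162\,J^{11/2}\ln J\big).$$

Now assign to every point an independent uniform candidate. For fixed $G'$, the number of correct points is binomial with mean $J^6$. By the Chernoff bound it reaches $2J^6$ with probability at most $\exp(-J^6/3)$. For large $J$, a union bound gives an assignment on which every $G$ has accuracy at most $2/J$. We fix this assignment.

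(iv) Passage to trees:
By Theorem 2, every vote of order $d$ agrees with a random $G$ of this kind except with probability $1/J$. This $G$ is independent of the point. The accuracy of the vote is therefore at most $3/J$.

Together these steps prove the following result.

**Theorem 4** *For every sufficiently large integer $d$ there is a problem with $k=2d^{10}$ labels and $n$ binary attributes, $k\le n\le d^C$, that is pairwise separated with margin $d^{-C}$ and on which every vote of order $d$ has accuracy at most $3/d^2$.*

Remarks: 1.) In terms of $n$, accuracy above $n^{-c}$ requires more than $2^{n^c}$ leaves. Pairwise boosting reaches accuracy one with polynomially many stumps.

2.) All probabilities are rational, so the problem is the empirical distribution of a large training set with repetitions. Since $c(D)\ge1/k$, Lemma 3 gives $r(D)\ge1/k+\delta/4$ with $\delta\ge n^{-C}$. By Theorem 2 of Eibl and Pfeiffer (2005), GrPloss with optimal stumps has pseudo-loss error at most $\exp(-\delta^2T/32)$ after $T$ rounds. Its training error is at least $1-3/d^2$ in every round.

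3.) The bound also holds for the mean softmax probability of the true label. Sampling from the softmax amounts to adding independent Gumbel constants to the scores, which does not change the order of a vote.

## 4. Exact Worst-Case Accuracy for Arbitrary Margins

Theorem 4 needs a growing number of labels. We now allow exponentially small margins and obtain sharp bounds for every $k$. Section 4.1 treats labels that depend in any way on the signs of several affine functions. Section 4.2 evaluates the result for pairwise separation.

### 4.1 Reduction to Parity Trees

**Definition**: A *parity tree* on $s\in\{\pm1\}^q$ is a binary decision tree whose inner nodes test products $\prod_{i\in I}s_i$ with $I\subseteq[q]$ and whose leaves carry *distinct* labels. For a distribution $\lambda$ of $(s,y)$, the largest accuracy of a parity tree is denoted by $\operatorname{val}(\lambda)$.

We give each sign $s_i$ a random magnitude from an exponentially wide range. A polynomial is then usually dominated by one monomial, whose sign is a parity.

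(i) Construction:
Draw $(s,y)$ from $\lambda$. Independently draw uniform $u_i\in[L]$ and $\kappa_{ij}\in[\sigma]$ for $i\in[q]$ and $j\in[L]$. The integers $L$ and $\sigma$ are chosen below. Let $e_0,\dots,e_L$ be the unit vectors of $\mathbb R^{L+1}$, and put

$$b_j:=e_{j-1}-2e_j,\qquad z_i:=s_ie_{u_i}+\sum_{j=1}^L\kappa_{ij}b_j.$$

Sherstov (2013a) hides a number by random carries in a similar way. The vector $w=(1,2^{-1},\dots,2^{-L})$ is orthogonal to all $b_j$, so

$$t_i:=\langle w,z_i\rangle=s_i2^{-u_i}.$$

The entries of $z=(z_1,\dots,z_q)$ are integers of absolute value at most $2\sigma+1$. Shift them by $2\sigma+1$ and encode them by Theorem 2, with $p=q(L+1)$, $m=4\sigma+2$ and error $\varepsilon/3$. The problem returns the encoded string $x$ and the label $y$. Each $t_i$ is an affine function $g_i(x)$ with sign $s_i$.

The degree $\bar d$ depends only on $d$ and $\varepsilon$, so we can set

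$$K=k(q+1)^{\bar d},\qquad L=\Big\lceil\frac{3k^2q\bar d^{\,2}(2\log_2K+1)}\varepsilon\Big\rceil,\qquad\sigma=\Big\lceil\frac{3k^2qL\bar d}\varepsilon\Big\rceil.$$

Then $n\le(kqd/\varepsilon)^C$. Given a vote of order $d$, replace it by the vote $G$ of Theorem 2 at a cost of $\varepsilon/3$. Since $G$ is independent of $(s,y,u,\kappa)$, we may treat it as fixed.

(ii) Reduction to the variables $t_i$:
Put $a_{ij}=s_i2^{j-1-u_i}$ for $j\le u_i$, and $a_{ij}=0$ otherwise. A telescoping sum gives

$$z_i=t_ie_0+\sum_j(\kappa_{ij}-a_{ij})b_j,\qquad|a_{ij}|\le\tfrac12.$$

Replace the coefficients $\kappa_{ij}-a_{ij}$ by $\kappa_{ij}$, one at a time. With everything else fixed, a difference of two scores is a polynomial of degree at most $\bar d$ in this coefficient. Its sign can change only if the polynomial is nonzero and has a root in the closed interval between $\kappa_{ij}-a_{ij}$ and $\kappa_{ij}$. These intervals are disjoint for different values of $\kappa_{ij}$, so this has probability at most $\bar d/\sigma$.

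All replacements together change the prediction with probability at most $k^2qL\bar d/\sigma\le\varepsilon/3$. After fixing $\kappa$, the scores are polynomials $R_y(t)$ of degree at most $\bar d$.

(iii) Dominant terms:
The *size* of a term $\beta t^\alpha$ is $|\beta|2^{-\langle\alpha,u\rangle}$, which does not depend on $s$. Call $u$ *good* if every nonzero difference $R_a-R_b$ has a term whose size is more than $K$ times that of each other term. There are at most $K$ terms, so this dominant term determines the sign.

We use an isolation argument as in Klivans and Spielman (2001). Suppose that a difference has no dominant term. Then a largest term is within a factor $K$ of another term, and their exponents differ in some coordinate $i$.

For fixed $i$, fix all $u_{i'}$ with $i'\ne i$. The largest size among the terms with $\alpha_i=j$ has the form $2^{A_j-ju_i}$. Two of these sizes must be within a factor $K$. For each pair $j\ne j'$ this happens for at most $2\log_2K+1$ values of $u_i$. Hence $u$ fails to be good with probability at most

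$$k^2q\bar d^{\,2}(2\log_2K+1)/L\le\varepsilon/3.$$

(iv) The prediction is a parity tree:
Fix a good $u$. We show by induction on $|A|$ that, for every nonempty $A\subseteq Y$, the winner within $A$ is computed by a parity tree with labels in $A$. If all $R_y$ with $y\in A$ are equal, the winner is constant.

Otherwise let $\Gamma$ be the largest size of any term in any difference within $A$, and let $\alpha$ be its exponent. Take the coefficients of $t^\alpha$ in the $R_y$, $y\in A$, and multiply them by $2^{-\langle\alpha,u\rangle}$. These numbers have range $\Gamma$. A gap of at least $\Gamma/k$ between consecutive values splits $A$ into an upper part $A^+$ and a lower part $A^-$.

For $a\in A^+$ and $b\in A^-$, the term $t^\alpha$ of $R_a-R_b$ has a positive coefficient and size at least $\Gamma/k$. It must be the dominant term, since any other dominant term would have size above $K\Gamma/k\ge\Gamma$. So the winner lies in $A^+$ if $\prod_is_i^{\alpha_i}=1$, and in $A^-$ otherwise. This completes the induction.

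The resulting tree depends only on $(G,\kappa,u)$, which is independent of $(s,y)$. The original vote therefore has accuracy at most $\operatorname{val}(\lambda)+\varepsilon$.

(v) Every parity tree is a vote:
Take any problem, affine functions $g_1,\dots,g_q$ without zeros on its instances, and a parity tree in their signs. For an inner node $v$, let $g_v$ be the product of the functions tested there. As in Daniely et al. (2012), rapidly decreasing weights turn the tree into an argmax. Put

$$f(x,y)=\sum_{v\text{ above the leaf }y}\pm B^{-\operatorname{depth}(v)}g_v(x),$$

where the sign is that of the branch leading to $y$. Labels outside the tree get a very negative constant score.

Compare the output of the tree with another leaf, and let $v$ be their last common ancestor. The scores differ by $2B^{-\operatorname{depth}(v)}(|g_v(x)|+O(1/B))$ in favor of the output. There are finitely many instances, so for large $B$ the vote equals the tree. Its scores have degree at most $q$, and they are affine if every node tests a single sign.

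This gives matching bounds in both directions.

**Theorem 5** *Let $\lambda$ be a distribution on $\{\pm1\}^q\times Y$, let $d\ge1$ and $0<\varepsilon<1$. There are a problem with $n\le(kqd/\varepsilon)^C$ binary attributes and affine functions $g_1,\dots,g_q$ such that $(\operatorname{sgn}g_1(x),\dots,\operatorname{sgn}g_q(x),y)$ has law $\lambda$ and every vote of order $d$ has accuracy at most $\operatorname{val}(\lambda)+\varepsilon$. On every problem that has such functions, some vote of trees of depth at most $q$ has accuracy at least $\operatorname{val}(\lambda)$.*

Remark: Let $k=q=2$, let $s$ be uniform, and let the label indicate whether $s_1=s_2=1$. A parity tree with two labels computes a parity or its negation, so $\operatorname{val}(\lambda)=3/4$. With $\varepsilon=1/d$ we obtain an intersection of two halfspaces and a distribution on which every polynomial threshold function of degree $n^c$ has error at least $1/4-n^{-c}$.

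The constant $1/4$ is optimal. The four polynomials $-1$, $g_1$, $g_2$ and $g_1g_2$ err on disjoint sets, so one of them has error at most $1/4$ under any distribution. Compared with Sherstov (2013b), our degree bound is smaller, but it excludes approximate representation as well as exact representation.

### 4.2 Pairwise Separated Classes

Put $l=\lfloor\log_2k\rfloor$ and

$$\psi(k):=\frac lk+2^{-l}\le\frac{1+\log_2k}k.$$

Let $q=\binom k2$ and read $s$ as a tournament on the labels. Under $\lambda$, the label $y$ is uniform, and $s$ is uniform among the tournaments in which $y$ beats all other labels. The problem of Theorem 5 is then pairwise separated. In steps (i) to (iii) we show that $\operatorname{val}(\lambda)\le\psi(k)$.

(i) Bound in terms of eliminated labels:
Take a parity tree and remove all tests whose answer follows from earlier answers. Identify parities with sets of edges, viewed as vectors over $\mathbb F_2$. Let $S_a$ be the subspace of the sets of edges at label $a$.

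Run the tree on a *uniform* tournament. Let $h$ be the depth of the leaf reached, and let $\Lambda$ be the span of the tests on its path, so that $\dim\Lambda=h$. Call $a$ *alive* at a node if it beats all other labels in some tournament that reaches the node, and *eliminated* otherwise. Put

$$\omega_a:=\frac{\Pr(\text{leaf}\mid a\text{ beats all})}{\Pr(\text{leaf})}.$$

Then $E\,\omega_a=1$. Both events are affine subspaces. So $\omega_a=2^{\dim(\Lambda\cap S_a)}\ge1$ if $a$ is alive at the leaf, and $\omega_a=0$ otherwise. If $\hat y$ is the label of the leaf, the accuracy under $\lambda$ satisfies

$$k\cdot\text{accuracy}=E\,\omega_{\hat y}\le1+E\sum_{a\text{ alive}}(\omega_a-1)=1+\sum_a\Pr(a\text{ eliminated}).$$

A test can eliminate $a$ only if it lies in the sum of $S_a$ and the span of the earlier tests. Such a test increases the dimension of the intersection of the span with $S_a$ by one. If $a$ is still alive, exactly one of the two equally likely answers eliminates it. Hence

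$$k\cdot\text{accuracy}\le1+\tfrac12E\sum_a\dim(\Lambda\cap S_a). \tag{9}$$

(ii) Bound on the dimensions:
Let $N=\sum_a\dim(\Lambda\cap S_a)$, and let $\mathcal K$ be the kernel of the summation map $\bigoplus_a(\Lambda\cap S_a)\to\Lambda$. In an element of $\mathcal K$, an edge $ab$ belongs to component $a$ exactly when it belongs to component $b$. So $\mathcal K$ can be identified with a space of edge sets, where component $a$ consists of the edges at $a$.

Choose $\dim\mathcal K$ edges on which this space takes all possible values. Then $\dim(\Lambda\cap S_a)$ is at least the number of chosen edges at $a$. Summing over $a$ gives $N\ge2\dim\mathcal K$. Since also $N\le h+\dim\mathcal K$, we get $N\le2h$.

(iii) Bound on the depth:
Every integer $j$ satisfies $1+j\le2^j$, and the tree has at most $k$ leaves. Thus

$$1+Eh=l+\sum_{\text{leaves}}2^{-h}(1+h-l)\le l+k2^{-l}=k\psi(k). \tag{10}$$

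With (9) and step (ii), this proves $\operatorname{val}(\lambda)\le\psi(k)$.

(iv) Sharpness:
Take any pairwise separated problem, and shift the $g_{ab}$ slightly so that they have no zeros on $X$. Choose a full binary tree with $k$ leaves at depths $l$ and $l+1$. For this tree (10) is an equality.

Distribute the $k$ labels uniformly at random over one starting slot and the $k-1$ inner nodes. The root receives the starting label. A node that receives $a$ and holds $b$ passes one of them to each child, as decided by a fair coin. It sends an instance to the child that received the winner of $g_{ab}$. The leaves receive distinct labels.

For a fixed example, the coins make its path a symmetric random walk that is independent of the placement of the labels. On a path of length $h$, the true label is among the $h+1$ labels met with probability $(h+1)/k$. Once met, it wins all further comparisons. The expected accuracy is therefore $\psi(k)$. Some choice of the tree attains at least this value, and by step (v) of Section 4.1 it is a vote of stumps.

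With Theorem 5 we arrive at the following statement.

**Theorem 6** *Let $k\ge2$, $d\ge1$ and $0<\varepsilon<1$. There is a pairwise separated problem with $k$ equally likely classes and $n\le(kd/\varepsilon)^C$ binary attributes on which every vote of order $d$ has accuracy at most $\psi(k)+\varepsilon$. Its margin may be exponentially small in $n$. The value $\psi(k)$ cannot be lowered, because on every pairwise separated problem some vote of stumps has accuracy at least $\psi(k)$.*

Remarks: 1.) We have $\psi(2)=1$, $\psi(3)=5/6$ and $\psi(10)=0.425$. So the obstruction starts at three classes, and for large $k$ the accuracy is within a logarithmic factor of random guessing.

2.) By Lemma 3, pairwise separation with some positive margin implies that a stump beats the uninformative rule under every weighting with at least two classes. On this family of problems, passing from stumps to $2^{n^c}$ leaves improves the worst-case accuracy only by $o(1)$, for fixed $k$.

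## 5. Conclusion

For two classes, stumps that always beat the uninformative rule can be combined into a perfect vote. For more classes they can still be combined into a perfect classifier, but a single vote may need exponentially many leaves even to approximate it. With polynomially many labels this happens at an inverse polynomial margin, and the accuracy of all smaller votes tends to zero. A new loss function, weighting rule or step size cannot remove this limit, since it comes from the form (1) of the final classifier. A second stage of pairwise comparisons does remove it.

The problems are worst-case constructions, and we have not optimized the small exponent $c$. At an inverse polynomial margin, Theorem 4 bounds the accuracy by $O(k^{-1/5})$. It remains open whether a bound close to $\psi(k)$ holds for exponentially large votes at such a margin.

## References

Nataly Brukhim, Amit Daniely, Yishay Mansour, Shay Moran. Multiclass boosting: simple and intuitive weak learning criteria. *Advances in Neural Information Processing Systems*, 2023. arXiv:2307.00642.

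Amit Daniely, Sivan Sabato, Shai Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. *Advances in Neural Information Processing Systems*, 2012. arXiv:1205.6432.

Günther Eibl, Karl-Peter Pfeiffer. Multiclass boosting for weak classifiers. *Journal of Machine Learning Research*, 6:189–210, 2005.

György Elekes. Sums versus products in number theory, algebra and Erdős geometry. *Paul Erdős and His Mathematics II*, 2002.

Yoav Freund, Robert E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

Johannes Fürnkranz. Round robin classification. *Journal of Machine Learning Research*, 2:721–747, 2002.

Valentine Kabanets, Daniel M. Kane, Zhenjian Lu. A polynomial restriction lemma with applications. *Proceedings of the ACM Symposium on Theory of Computing*, 2017.

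Daniel M. Kane. The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity*, 23:151–175, 2014.

Adam R. Klivans, Daniel A. Spielman. Randomness efficient identity testing of multivariate polynomials. *Proceedings of the ACM Symposium on Theory of Computing*, 2001.

Marvin Minsky, Seymour Papert. *Perceptrons*. MIT Press, 1969.

Indraneel Mukherjee, Robert E. Schapire. A theory of multiclass boosting. *Journal of Machine Learning Research*, 14:437–497, 2013.

OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, September 2026.

Ryan Rifkin, Aldebaro Klautau. In defense of one-vs-all classification. *Journal of Machine Learning Research*, 5:101–141, 2004.

Alexander A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 42(6), 2013a. arXiv:0910.1862.

Alexander A. Sherstov. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. *Combinatorica*, 33(1), 2013b. arXiv:0910.4224.
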